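# Averaged Local Polynomial Regressions and Optimal Edge Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The $q$th derivative of a function with bounded $p$th derivative is estimated at the edge of the data. Among local polynomial regressions of degree $p-1$ with non-negative weights, linear weighting is known to be optimal. The gain from convex combinations of such regressions is investigated. For degree at most two there is no gain, for any placement of the data points. In the continuum limit, two regressions are strictly better than one for every degree from three on. In the same limit, the best combination is within a factor $Cp^9$ of the linear minimax risk for all $q<p$, while every single regression loses a factor exponential in $p$ if $q/p\to\theta\in(0,1)$. If $p\to\infty$ with $q$ or $p-q$ fixed, combinations are asymptotically minimax among linear estimators, and the gain tends to $(\pi e/8)^{2q+1}$ or $(\pi/e)^{2(p-q)}$, respectively.

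## 1 Introduction

We observe $y_i=f(x_i)+\varepsilon_i$, $i=1,\ldots,N$, at points $x_i\ge0$. The errors are uncorrelated, with mean zero and variance $\sigma^2$. We assume that $|f^{(p)}|\le M$, and we estimate $f^{(q)}(0)$ for some $0\le q<p$. Estimators are compared by their worst-case mean square error (MSE).

A standard estimator fits a polynomial of degree $p-1$ by least squares with non-negative weights. We call such an estimator a *fit*. Sidorenko and Riedel (2018) showed that the fits are exactly the kernel estimators which satisfy the moment conditions and have at most $p-1$ sign changes. Adapting the argument of Granovsky and Müller (1989), they found that the best fit at the edge has a linear weighting function. Cheng, Fan and Marron (1997) also established this optimality. Gao (2018) found the minimax linear edge kernel for $q=0$, $p=2$; it has infinitely many sign changes. Armstrong and Kolesár (2020) showed that fits of low degree are nevertheless very efficient.

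The sign change condition is not convex. An *average*, by which we mean a finite convex combination of fits of the same degree, may therefore be better than every fit, although it uses no negative weight or coefficient. Choi and Hall (1998) used a convex combination of three local linear fits to reduce the bias in the interior. Signed combinations were used by Rice (1984) at the boundary and by Cheng, Peng and Wu (2007) to reduce the variance. We know of no earlier determination of what convex combinations can achieve at the edge.

*We show that linear weighting remains optimal among averages if and only if the degree is at most two. For high degree, in the continuum limit, averaging closes the gap between the best fit and the minimax linear estimator: up to a polynomial factor for all $q$, and asymptotically exactly when $q$ or $p-q$ is fixed.*

Our lower bounds on the minimax risk are close to the work of Kalyabin (2004) on Kolmogorov inequalities on the half-line, and one of them uses his theorem. The main new step is the construction of averages which attain these bounds.

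In Section 2, we define the risk. In Section 3, we determine which kernels are limits of averages. In Section 4, we find the degree at which averaging starts to help. In Section 5, we compare fits, averages and minimax kernels of high degree. The proofs are in the appendices.

## 2 Worst-Case Mean Square Error of Edge Kernels

Throughout, we write
$$m=p-q,\qquad \varsigma=(-1)^{m-1},\qquad a=\frac{2q+1}{2p+1},\qquad \Lambda=a^{-a}(1-a)^{-(1-a)}\le2 .$$
The norm $\|\cdot\|$ is that of $L_2[0,\infty)$.

In the *continuum limit*, the data are equispaced with density $N\to\infty$. A kernel is then a function $K\in L_2[0,\infty)$ with $\int|K|(1+x)^p<\infty$, and $K[f]=\int Kf$. It is of *type* $(q,p)$ if $K[Q]=Q^{(q)}(0)$ for all polynomials $Q$ of degree less than $p$. This is necessary for a finite worst-case bias. The worst-case MSE is
$$R(K)=\frac{\sigma^2}{N}V+M^2B^2,\qquad V=\|K\|^2,\qquad B=\sup_{|f^{(p)}|\le1}\bigl|K[f]-f^{(q)}(0)\bigr| .$$
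For a finite design, $K[f]=\sum K_if(x_i)$, $V=\sum K_i^2$, and the variance is $\sigma^2V$.

Taylor's formula gives $K[f]-f^{(q)}(0)=\varsigma\int\Phi f^{(p)}$, where $\Phi(s)=\varsigma K[(x-s)_+^{p-1}]/(p-1)!$ is the *Peano kernel*. Thus $B=\int|\Phi|$. By the moment conditions,
$$\Phi(s)=\frac{s^{m-1}}{(m-1)!}+\frac{(-1)^{q+1}}{(p-1)!}\int_0^s(s-x)^{p-1}K(x)\,dx .\tag{2.1}$$

The rescaled kernel $K_h(x)=h^{-q-1}K(x/h)$ has $V$ multiplied by $h^{-2q-1}$ and $B$ multiplied by $h^m$. Hence
$$\min_hR(K_h)=\Lambda\,(\sigma^2/N)^{1-a}M^{2a}\,T(K),\qquad T(K)=V^{1-a}B^{2a}.$$
Likewise, minimizing $\|K_h\|\,\|f\|+B(K_h)\|f^{(p)}\|_\infty$ over $h$ gives, for every test function $f$,
$$|f^{(q)}(0)|\le\Lambda\,T(K)^{1/2}\,\|f\|^{1-a}\,\|f^{(p)}\|_\infty^{a}.\tag{2.2}$$

The fit with a bounded, compactly supported weighting $W\ge0$ is the unique kernel of type $(q,p)$ of the form $WF$, where $F$ is a polynomial of degree less than $p$. We denote by
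$$T_1\ \ge\ T_{\rm av}\ \ge\ T_*$$
the infima of $T$ over fits, over averages, and over all kernels of type $(q,p)$.

For a set $X$ of $p$ distinct non-negative nodes, let $I_X[f]=Q^{(q)}(0)$, where $Q$ interpolates $f$ on $X$. By a formula of Jacobi (1841), *every fit is a mixture of the functionals $I_X$*. The mixing weight is proportional to $\prod_{x\in X}W(x)$ times the squared Vandermonde determinant of $X$.

By Rolle's theorem, $f^{(q)}-Q^{(q)}$ has $m$ zeros $\xi_j\ge0$. So for smooth $f$,
$$I_X[f]-f^{(q)}(0)=\varsigma\,\xi_1\cdots\xi_m\,f^{(p)}(\zeta)/m!$$
for some $\zeta$. It follows that every average has
$$\Phi\ge0,\qquad B=\varsigma K[x^p]/p!\,.\tag{2.3}$$
For averages, the worst-case MSE is therefore the leading order MSE of Sidorenko and Riedel, with $M=|f^{(p)}(0)|$.

Let $K^L$ be the fit with weighting $(1-x/L)_+$. We use the following known result (Cheng, Fan and Marron (1997); Sidorenko and Riedel (2018), Appendix B): *in the continuum limit, $K^L$ minimizes $T$ among all fits, for all $q<p$.* Thus $T_1=T(K^1)$.

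## 3 Equivalence of Averaged Regressions and Monotone Peano Kernels

This section concerns the continuum limit. For averages, the count of sign changes is replaced by a monotonicity condition.

**Theorem 1.** *A compactly supported kernel of type $(q,p)$ is an $L_2$-limit of averages if and only if $\Phi(s)/s^{m-1}$ is non-increasing.*

The condition says that $K$ takes the Taylor polynomial of $f$ at a random point and differentiates it at $0$. Such averaged Taylor polynomials are familiar in approximation theory (Dupont and Scott (1980)).

We call $\phi\ge0$ a *generator* if it is integrable and non-zero, and its extension by zero to the negative axis lies in the Sobolev space $W_2^p(\mathbb R)$. With $\hat\phi$ denoting the Laplace transform, we set
$$Z=(m-1)!\int_0^\infty\frac{\phi(x)}{x^m}\,dx=\int_0^\infty r^{m-1}\hat\phi(r)\,dr,\qquad K_\phi(x)=\frac{(-1)^q}{Z}\int_0^1v^q\phi^{(p)}(vx)\,dv .\tag{3.1}$$
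Minkowski's inequality gives
$$\|K_\phi\|\le\frac{\|\phi^{(p)}\|}{(q+\frac12)Z}.\tag{3.2}$$

**Theorem 2.** *For every generator $\phi$, there are averages which converge to $K_\phi$ in $L_2$ and whose values of $B$ converge to $B_\phi=\hat\phi(0)/(mZ)$. In particular, $T_{\rm av}\le\|K_\phi\|^{2(1-a)}B_\phi^{2a}$.*

## 4 Optimality of Linear Weighting among Averages

For local constant, linear and quadratic regression, averaging gains nothing.

**Theorem 3.** *Let $p\le3$. Consider either the continuum limit or any design $0\le x_1<\cdots<x_N$ with $N>p$. For every average $K$, there is $L\le\infty$ such that $V(K^L)\le V(K)$ and $B(K^L)\le B(K)$. In particular, $T_{\rm av}=T_1$.*

Since $x_1$ may be large, the theorem also covers forecasting. It fails for all higher degrees.

**Theorem 4.** *Let $p\ge4$ and $0\le q<p$. In the continuum limit, there is an average $K$ of two fits with $T(K)<T_1$.*

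The reason for the threshold is that $K^L$ has a corner at $x=L$. Divided differences of a corner have a fixed sign up to order two, but take both signs from order three on.

## 5 Comparison with the Minimax Kernel for High Degree

We now determine the size of the gain as $p\to\infty$. The quantities compared are continuum limit constants, so $N$ tends to infinity first. Define
$$\gamma(\theta)=2\int_0^\theta\log\left[\frac{e(1-u^2)}{4u}\tan\frac{\pi u}{2}\right]du .$$
This function is positive on $(0,1)$, and $\gamma(1/2)\approx0.050$.

**Theorem 5.** *(a) There is an absolute constant $C$ such that $T_{\rm av}\le Cp^9\,T_*$ for all $0\le q<p$. If $p\to\infty$ and $q/p\to\theta\in(0,1)$, then*
$$\frac1p\log\frac{T_1}{T_{\rm av}}\to\gamma(\theta).$$

*(b) If $m=p-q$ is fixed and $p\to\infty$, then*
$$T_{\rm av}\sim T_*\sim\frac{(2p/\pi)^{2m}}{m!^2},\qquad \frac{T_1}{T_{\rm av}}\to\left(\frac\pi e\right)^{2m}.$$

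*(c) If $q$ is fixed and $p\to\infty$, then*
$$T_{\rm av}\sim T_*\sim\frac{(2p/\pi)^{2q+1}}{(2q+1)\,q!^2},\qquad \frac{T_1}{T_{\rm av}}\to\left(\frac{\pi e}{8}\right)^{2q+1}.$$

The main case in Sidorenko and Riedel (2018) is $p=q+2$. For this case we have

**Corollary 6.** *As $q\to\infty$, averaging divides the MSE of the edge optimal kernel of type $(q,q+2)$ by a factor tending to $(\pi/e)^4\approx1.784$. No linear estimator achieves a larger limiting factor in worst-case MSE.*

In the Gaussian white noise model, nonlinear estimators improve on the best linear one by a factor of at most $1.25$ (Donoho and Liu (1991)). So there part (a) extends to all estimators.

The lower bounds come from the impulse response of the filter of Butterworth (1930). This response oscillates, so it cannot be a generator. Following the classical device of Fejér and Jackson for positive kernels, we take the *square* of the response of half the order and half the cutoff frequency. A direct bound on the convolution of the two transforms would give only half of the required decay. The full decay follows from formula (C.1).

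## 6 Conclusion

In Section 3, we have characterized the limits of averages by the monotonicity of the normalized Peano kernel. In Section 4, we have shown that averaging improves on linear weighting exactly when the degree is at least three. In Section 5, we have shown that the exponential loss of a single fit disappears under averaging, and that averages are asymptotically linear minimax when $q$ or $p-q$ is fixed.

We have not optimized the exponent 9. We have also not estimated the gain for a particular small $p\ge4$, or the number of fits needed in Theorem 5.

## Appendix A. Legendre and Butterworth Polynomials

Let $P_j$ be the Legendre polynomials on $[0,1]$, with $P_j(1)=1$. For $j\ge q$,
$$P_j^{(q)}(0)=(-1)^{j-q}c_j,\qquad c_j=\frac{(j+q)!}{q!\,(j-q)!}.$$
The numbers $d_j=(j-q)c_j$ satisfy
$$d_{j+1}+d_j=(2j+1)c_j,\qquad d_{j+1}^2-d_j^2=(2q+1)(2j+1)c_j^2 .$$
On $[0,1]$, the kernel $K^1$ is a polynomial of degree at most $p$ which vanishes at $1$. The moment conditions therefore give
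$$K^1=\sum_{j=q}^{p-1}(-1)^{j-q}(2j+1)c_jP_j+(-1)^md_pP_p .$$
We obtain $V$ by telescoping, and $B$ by applying $K^1$ to $P_p$:
$$V(K^1)=m^2c_p^2\left(\frac1{2q+1}+\frac1{2p+1}\right),\qquad B(K^1)=c_p\,\frac{(p+q+1)\,p!}{(2p+1)!}.$$
By Stirling's formula,
$$T_1\sim\frac{(2p/e)^{2m}}{m!^2}\quad(m\text{ fixed}),\qquad T_1\sim\frac{(ep/4)^{2q+1}}{(2q+1)\,q!^2}\quad(q\text{ fixed}),\tag{A.1}$$
$$\frac1p\log T_1\to2\int_0^\theta\log\frac{e(1-u^2)}{4u}\,du\qquad(q/p\to\theta\in(0,1)).\tag{A.2}$$

The Butterworth polynomial is $D_n(s)=\prod_{j=1}^n(s+\lambda_j)$, where $\lambda_j=e^{i\pi(2j-n-1)/2n}$. It has real coefficients, and
$$D_n(s)D_n(-s)=1+(-1)^ns^{2n},\qquad D_n(s)=s^nD_n(1/s).\tag{A.3}$$
Put $\tau_n=\sum\lambda_j=1/\sin(\pi/2n)$. Expanding the logarithm of each factor gives
$$|\log D_n(s)-\tau_ns|\le n|s|^2\qquad(|s|\le\tfrac12).\tag{A.4}$$
We write $D_p(s)=\sum A_ks^k$. Then $A_0=1$ and $A_k=A_{p-k}$, and Gauss's binomial theorem gives
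$$\frac{A_k}{A_{k-1}}=\frac{\cos((k-1)\pi/2p)}{\sin(k\pi/2p)}.\tag{A.5}$$

Let $U$ be the Poisson integral of $\log^+|\omega|$ in the right half-plane. The function $\log|D_n|$ is the Poisson integral of $\frac12\log(1+\omega^{2n})$. Hence, for $r\ge0$,
$$e^{nU(r)}\le D_n(r)\le\sqrt2\,e^{nU(r)},\qquad e^{U(r)}\le D_1(r)=1+r.\tag{A.6}$$

## Appendix B. Proofs of Theorems 1–4

**Proof of Theorem 2.** First let $\phi$ have compact support, and set
$$\Phi(s)=\frac{s^{m-1}}{Z}\int_s^\infty\frac{\phi(x)}{x^m}\,dx=\frac{s^{m-1}}{(m-1)!}-\frac1Z\int_0^1\phi(vs)\,v^{-m}dv .$$
Since $|\phi^{(j)}(x)|\le x^{p-j-1/2}\|\phi^{(p)}\|$ for $j<p$, this function satisfies (2.1) with $K=K_\phi$. It has compact support, so integration by parts shows that $K_\phi$ is of type $(q,p)$ with Peano kernel $\Phi$. Thus $B(K_\phi)=\int\Phi=B_\phi$. Both $Z$ and $ZK_\phi$ are linear in $\phi$, so a sum of generators produces a convex combination of their kernels.

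Now take $\phi=x^j(L-x)^k$ on $[0,L]$, with $j,k\ge p$. Then $\phi^{(p)}$ is $x^{j-p}(L-x)^{k-p}$ times a polynomial of degree $p$, so it has at most $p$ sign changes. The function $x^{q+1}K_\phi(x)$ is proportional to $\int_0^xs^q\phi^{(p)}(s)\,ds$, which vanishes at $0$ and at $L$. By Rolle's theorem, $K_\phi$ has at most $p-1$ sign changes. As it is a polynomial on $[0,L]$, it factors as $WF$ with $W\ge0$ bounded and $\deg F<p$. So it is a fit.

By translation, cutoff and mollification, any generator is a limit in $W_2^p\cap L_1$ of non-negative functions in $C_c^\infty(0,\infty)$. If such a function is supported inside $(0,L)$, its Bernstein polynomials on $[0,L]$ converge to it together with $p$ derivatives. For large degree, they are non-negative combinations of terms $x^j(L-x)^k$ with $j,k\ge p$. Finally, $Z$, $K_\phi$ and $B_\phi$ are continuous under convergence in $W_2^p\cap L_1$, by (3.2) and the pointwise bound above. ∎

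**Proof of Theorem 1.** Put $\phi=(m-1)\Phi-s\Phi'$, so that $(\Phi/s^{m-1})'=-\phi/s^m$.

Let $K$ be a fit. Then $\Phi^{(p)}=\pm K$ has at most $p-1$ sign changes. The functions $\Phi^{(p-1)},\ldots,\Phi^{(m)}$ vanish at $0$ and beyond the support. By Rolle's theorem, $\Phi^{(m)}$ has at most $m-1$ sign changes.

Next, $\phi^{(m-1)}=-s\Phi^{(m)}$, and $\phi^{(m-2)},\ldots,\phi$ also vanish at both ends. So $\phi$ has no sign change. Since $\Phi/s^{m-1}$ runs from $1/(m-1)!$ to $0$, it is non-increasing. By (2.1), this property passes to averages and to their $L_2$-limits.

Conversely, suppose that $\Phi/s^{m-1}$ is non-increasing. Replace $K$ by $\int K_h\,\rho(h)\,dh$, where $\rho$ is a smooth probability density supported near $1$. This preserves the hypothesis and changes $K$ arbitrarily little in $L_2$.

The function $\Psi_h(s)=h^{m-1}\Phi(s/h)-s^{m-1}/(m-1)!$ is the $p$-fold primitive of $\pm K_h$. The function $\phi$ of the new kernel equals
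$$\int h\,\partial_h\Psi_h\,\rho\,dh=-\int\Psi_h\,(h\rho)'\,dh .$$
It is therefore the $p$-fold primitive of an $L_2$ function. It is also non-negative and compactly supported, so it is a generator. The new kernel is $K_\phi$, and Theorem 2 applies. ∎

**Proof of Theorem 3.** For a finite design, assume first that $x_1>0$. We begin with the form of $K^L$, for arbitrary $p$ and finite $L$.

The kernel $K^L$ has at least $p-1$ sign changes. Otherwise, there is a polynomial $Q$ of degree at most $p-2$, with only positive roots, such that $K^LQ\ge0$ and $K^LQ\not\equiv0$. Then $K^L[Q]>0$ and $K^L[xQ]>0$. So the coefficients of $x^q$ and $x^{q-1}$ in $Q$ are both positive. This is impossible, because the coefficients alternate in sign.

Thus the factor $F$ of $K^L$ has $p-1$ roots in $(0,L)$. Since $F^{(q)}(0)=K^L[F]>0$, its leading coefficient has sign $\varsigma$. Hence $K^L=-\varsigma\kappa\,\Omega$ on $[0,L]$, where $\kappa>0$ and
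$$\Omega(x)=(x-r_1)\cdots(x-r_{p-1})(x-L),\qquad 0<r_j<L .$$
Put $g=\Omega\,1_{x>L}$. For any average $K$, (2.3) gives $K[\Omega]=\Omega^{(q)}(0)+\varsigma\,p!\,B(K)$. Therefore
$$\langle K-K^L,K^L\rangle=\kappa\left\{\varsigma K[g]-p!\,\bigl(B(K)-B(K^L)\bigr)\right\}.\tag{B.1}$$

We claim that $\varsigma I_X[g]\ge0$ for all $X$ when $p\le3$. Let $Q$ interpolate $g$ on $X$, and let $e_m$ be the elementary symmetric function of degree $m$. There are four cases.

1. If no node exceeds $L$, then $Q=0$.
2. If all nodes exceed $L$, then $Q=\Omega-\prod_{\xi\in X}(x-\xi)$. Hence $\varsigma Q^{(q)}(0)=q!\,[e_m(X)-e_m(r_1,\ldots,r_{p-1},L)]>0$.
3. If exactly one node exceeds $L$, then $Q$ has $p-1$ non-negative roots and a positive leading coefficient. Hence $\varsigma Q^{(q)}(0)\ge0$.
4. The remaining case is $p=3$ with nodes $\xi_1\le L<\xi_2<\xi_3$. Here $Q=(x-\xi_1)(\alpha x-\beta)$, and at $\xi_2,\xi_3$ we have
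$$\alpha-\frac\beta x=(x-r_1)\cdot\frac{x-r_2}{x}\cdot\frac{x-L}{x-\xi_1}.$$
The right side is positive and increasing for $x>L$. So $\beta>0$ and $\alpha>0$, and we conclude as in case 3.

By Jacobi's formula, $\varsigma K[g]\ge0$ for every average. If $B(K^L)=B(K)$, then (B.1) gives $\langle K,K^L\rangle\ge V(K^L)$, and hence $V(K)\ge V(K^L)$.

In the continuum limit, such an $L$ exists by scaling. For a finite design, $K^L$ is continuous in $L\in[x_{p+1},\infty]$. At the left end, it is interpolation at the first $p$ points. This minimizes $B$ among averages, because $p!\,B(I_X)=q!\,e_m(X)$. At the right end, it is ordinary least squares, which minimizes $V$. So either $L=\infty$ has the required properties, or some finite $L$ has $B(K^L)=B(K)$.

If $x_1=0$, shift the design to the right, keeping all weights. Then let the shift tend to zero along a sequence on which $L$ converges. ∎

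**Proof of Theorem 4.** Let $L$ minimize $R(K^L)$. By (B.1), for every fit $K$,
$$R\bigl(K^L+\epsilon(K-K^L)\bigr)-R(K^L)=2\epsilon\left\{\frac{\sigma^2\kappa}{N}\,\varsigma K[g]+\lambda\,\Delta B\right\}+\epsilon^2\left\{\frac{\sigma^2}{N}\|K-K^L\|^2+M^2(\Delta B)^2\right\}.$$
Here $0\le\epsilon\le1$, $\Delta B=B(K)-B(K^L)$, and $\lambda$ does not depend on $K$.

Take $\epsilon=1$ and $K=K^{L'}$ with $L'\uparrow L$. Then $K[g]=0$ and $\|K-K^L\|=O(L-L')$, while $\Delta B$ has exact order $L-L'$. Since $L$ is a stationary point, $\lambda=0$. It now suffices to find a fit with $\varsigma K[g]<0$.

Choose distinct negative numbers $u_1,\ldots,u_{p-2}$ and large positive numbers $u_{p-1}<u_p$. Let $d$ be the divided difference of the function $u_+$ at all $p$ points. It equals the divided difference of $u/\prod_{j\le p-2}(u-u_j)$ at $u_{p-1},u_p$. For $p\ge4$, this ratio is decreasing for large $u$, so $d<0$.

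Let $X=\{L+\delta u_j\}$ and $\delta\to0$. Since $g(L+\delta u)=\delta\,\Omega'(L)\,u_++O(\delta^2)$,
$$\varsigma I_X[g]=\delta^{2-p}\left(\Omega'(L)\,d\,\frac{(p-1)!}{(m-1)!}\,L^{m-1}+O(\delta)\right)<0 .$$

Fix such an $X$, and average $I_X$ over nodes drawn uniformly from $p$ short, separated intervals around its points. The result is a bounded kernel of type $(q,p)$ with $\varsigma K[g]<0$. On the $j$th interval from the left, it has the constant sign $\varsigma(-1)^{p-j}$. So it is a fit, with a factor $F$ whose roots lie in the gaps. ∎

## Appendix C. Proof of Theorem 5

Since $T_*>0$ by (2.2), we may assume that $p\ge4$. The letters $c,C$ denote positive absolute constants. The $o$ and $O$ terms may depend on $m$ or $q$ when these are fixed.

Put $n=\lfloor p/2\rfloor+1$ and $\nu=p+2-2n\in\{0,1\}$. Define $\psi$, $\phi$ and $E$ by
$$\hat\psi(s)=\frac1{D_n(2s)},\qquad\hat\phi(s)=\frac{\widehat{\psi^2}(s)}{(1+s)^\nu},\qquad E(\eta)=\eta^{-p-1}\hat\phi(1/\eta).$$
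Thus $\phi$ is either $\psi^2$ or its convolution with $e^{-x}$, and $\phi\ge0$. The function $\hat\phi$ is rational, with poles in the open left half-plane.

**Lemma 7.**

*(i) $|\hat\phi(s)|\le\frac14$ for $\operatorname{Re}s\ge0$.*

*(ii) $cp^{-1/2}\le E(0)\le\frac14$, and $|E(iy)|\le\frac43E(0)$ for real $y$ with $|y|\le n/(n+1)$. As $p\to\infty$, $E(\eta/p)/E(0)\to e^{-2\eta/\pi}$ uniformly on bounded subsets of $\mathbb C$.*

*(iii) $\phi$ is a generator, and $\|\phi^{(j)}\|\le C$ for $0\le j\le p$.*

*(iv) $\hat\phi(r)\ge c\,/\,[\,p\,(1+r)D_p(r)]$ for $r\ge0$.*

**Proof.** (i) By Parseval's formula, $\hat\phi(0)=\frac1{4\pi}\int_{\mathbb R}(1+\omega^{2n})^{-1}d\omega\le\frac14$.

(ii) For $s>0$, Parseval's formula gives
$$\widehat{\psi^2}(s)=\frac s{4\pi}\int_{\mathbb R}\frac{dv}{D_n(s+isv)\,D_n(s-isv)}.$$
Using $D_n(z)=z^nD_n(1/z)$, we obtain
$$E(\eta)=\frac{(1+\eta)^{-\nu}}{4\pi}\int_{\mathbb R}\frac{dv}{(1+v^2)^n\,D_n\!\left(\frac\eta{1+iv}\right)D_n\!\left(\frac\eta{1-iv}\right)}.\tag{C.1}$$
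The right side is analytic for $|\eta|<1$, so (C.1) holds in this whole disc. Setting $\eta=0$ gives the bounds on $E(0)$.

If $\eta$ is imaginary, the two arguments of $D_n$ are $z$ and $-\bar z$, with $|z|\le|\eta|$. By (A.3), the product of the two factors has modulus $|1+(-1)^nz^{2n}|$. This is at least $\frac34$ when $|\eta|\le n/(n+1)$, which proves the bound on $E(iy)$.

Now replace $\eta$ by $\eta/p$. By (A.4), the product becomes
$$\exp\left\{\frac{2\tau_n\eta}{p(1+v^2)}+O(1/p)\right\}.$$
The limit follows, because $\tau_n\sim p/\pi$ and the weight $(1+v^2)^{-n}$ concentrates at $0$.

(iii) By (ii), $|\hat\phi(i\omega)|\le\frac13|\omega|^{-p-1}$ for $|\omega|\ge1+1/n$. For the remaining $\omega$, use (i) and $(1+1/n)^p\le e^2$. Parseval's formula gives the claim.

(iv) Let $\delta=\max(1,r)/n$. Since $|r+\lambda_j|\ge\max(1,r)$, we have $D_n(r+\delta)\le eD_n(r)$. By the Cauchy–Schwarz inequality,
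$$\widehat{\psi^2}(r)\ge\delta\,\hat\psi\!\left(\frac{r+\delta}2\right)^2\ge\frac{\delta}{e^2D_n(r)^2}.$$
Finally, (A.6) gives $(1+r)^\nu D_n(r)^2\le2(1+r)^2D_p(r)$. ∎

**Proof of part (a).** *Upper bound.* The ratios (A.5) decrease in $k$. So at $r_0=A_{m-1}/A_m\le p$, the $m$th term of $D_p(r_0)$ is a largest one. Hence $D_p(r)\le(p+1)A_mr_0^m$ for $r\le r_0$.

Integrating over $[0,r_0]$ in (3.1) and using Lemma 7(iv), we get $Z\ge c/(p^4A_m)$. Since $A_m=A_q$, Theorem 2, (3.2) and Lemma 7 give
$$T_{\rm av}\le Cp^8A_q^2 .$$

*Lower bound.* Define $f$ by $\hat f(s)=s^{p-1}/D_p(s)$. Then $\|f\|^2\le\frac12$. By (A.3),
$$(-1)^ps^p\hat f(s)=\frac{D_p(-s)-1}{s}+\frac{1-1/D_p(s)}{s}.$$
The first term is a polynomial, and it determines the initial values: $|f^{(j)}(0)|=A_j$ for $j<p$. The second term is the transform of $G=(-1)^pf^{(p)}$.

The transform of $G'$ is $-1/D_p$, so $\|G'\|\le1$. By (A.3) and (A.4),
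$$|1/D_p(i\omega)-e^{-i\omega\tau_p}|\le C\min(1,p\omega^2).$$
Parseval's formula therefore gives
$$\|G-1_{[0,\tau_p]}\|\le Cp^{1/4}.\tag{C.2}$$
Consequently $\|G\|_\infty^2\le2\|G\|\,\|G'\|\le Cp^{1/2}$, and (2.2) yields
$$T_*\ge cp^{-1/2}A_q^2 .$$
This proves $T_{\rm av}\le Cp^9T_*$.

*Exponent.* By (A.5), $p^{-1}\log A_q\to\int_0^\theta\log\cot(\pi u/2)\,du$. Together with (A.2) and the two bounds above, this gives the limit $\gamma(\theta)$.

Direct integration shows that $\gamma(0)=\gamma(1)=0$. Moreover,
$$\frac{1-u^2}{u}\tan\frac{\pi u}2=\frac\pi2\prod_{k\ge1}\frac{1-u^2/(2k)^2}{1-u^2/(2k+1)^2}$$
is strictly decreasing on $(0,1)$. So $\gamma$ is strictly concave, and positive on $(0,1)$. ∎

**Proof of part (b).** *Upper bound.* We use the generator $e^{-\delta x}\phi(x)$ with $\delta=p^{-1/2}$. By Leibniz's rule, its $p$th derivative has norm at most $C(1+\delta)^p$. By Lemma 7(iv) and (A.4),
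$$\log\hat\phi(\delta)\ge-\tau_p\delta-C\log p .$$
Let $\bar x=-(\log\hat\phi)'(\delta)$ be the mean of the normalized generator. Since $\log\hat\phi$ is convex,
$$\bar x\le\frac{\log\hat\phi(0)-\log\hat\phi(\delta)}{\delta}\le\tau_p+C\sqrt p\,\log p\sim\frac{2p}\pi .$$

By Jensen's inequality, this generator has $Z\ge(m-1)!\,\hat\phi(\delta)\,\bar x^{-m}$. Its bias constant is therefore at most $\bar x^m/m!$, and by (3.2) its kernel has norm at most $e^{O(\sqrt p)}$. Since $1-a=O(1/p)$, Theorem 2 gives
$$T_{\rm av}\le(1+o(1))\,(2p/\pi)^{2m}/m!^2 .$$

*Lower bound.* Take $f$ from part (a), and put $f_w(x)=w^{-1}\int_x^{x+w}f$ with $w=p^{2/3}$. Then $\|f_w\|\le1$. By (C.2),
$$\|f_w^{(p)}\|_\infty\le1+Cp^{1/4}w^{-1/2}\to1 .$$
By (A.5), $A_k\sim(2p/\pi)^k/k!$ for fixed $k$. Taylor's formula gives
$$|f_w^{(q)}(0)-f^{(q)}(0)|\le\sum_{j=1}^{m-1}A_{m-j}w^j+Cp^{1/4}w^m=o(p^m).$$
Since $|f^{(q)}(0)|=A_m$ and $\Lambda\to1$, (2.2) gives $T_*\ge(1-o(1))A_m^2$. The limit of $T_1/T_{\rm av}$ follows from (A.1). ∎

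**Proof of part (c).** *Upper bound.* We use $\phi$ itself. Put $\tau=2p/\pi$ and $S_0=1_{[\tau,\infty)}$. Let $S$ be the function with Laplace transform $E(\eta)/(\eta E(0))$.

We first show that $S$ is close to $S_0$. Parseval's formula gives
$$\|S-S_0\|^2=\frac1{2\pi}\int_{\mathbb R}\left|\frac{E(iy)}{E(0)}-e^{-i\tau y}\right|^2\frac{dy}{y^2}.$$
Fix a large number $Y$, and split the integral into three ranges.

- The range $|y|\le Y/p$ contributes $o(p)$. This follows from the uniform convergence in Lemma 7(ii) and the Schwarz lemma, since the difference vanishes at $0$.
- The range $Y/p<|y|\le n/(n+1)$ contributes at most $Cp/Y$, by the bound on $E(iy)$.
- The remaining range contributes at most $C$, because $|E(\eta)|/E(0)\le C\sqrt p\,|\eta|^{-p-1}$ for $\operatorname{Re}\eta\ge0$, by Lemma 7(i) and (ii).

Thus $\|S-S_0\|=o(\sqrt p)$. Inverting the Laplace transform on the line $\operatorname{Re}\eta=p/y$, the last bound on $E$ also gives
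$$|S(y)|\le C\sqrt p\,e^p\,(y/p)^{p+1}.$$
This is exponentially small for $y\le p/3$, where $S_0=0$. Splitting the integrals at $p/3$, we obtain
$$\|(S-S_0)/y\|=o(p^{-1/2}),\qquad\int_0^\infty|S-S_0|\,y^{-q-2}dy=o(p^{-q-1}).\tag{C.3}$$

By (3.1) and (C.3),
$$Z=\int_0^\infty\eta^qE(\eta)\,d\eta=E(0)\,(q+1)!\int_0^\infty S\,y^{-q-2}dy\sim E(0)\,q!\,\tau^{-q-1}.$$

Formula (3.1) also gives
$$Z\,\eta^{-1}\hat K_\phi(1/\eta)=(-1)^q\int_0^1v^qE(v\eta)\,dv .$$
The map $\hat K(\eta)\mapsto\eta^{-1}\hat K(1/\eta)$ preserves the $L_2$ norm on the imaginary axis. Hence $Z\|K_\phi\|=E(0)\|k\|$, where
$$k(y)=\int_0^1v^{q-1}S'(y/v)\,dv=-\frac{S(y)}y+(q+1)\,y^q\int_y^\infty\frac{S(z)}{z^{q+2}}\,dz .$$

By Hardy's inequality, the last expression is a linear function of $S/y$ with $L_2$ operator norm at most $3$. For $S=S_0$, it equals $y^q\tau^{-q-1}1_{y<\tau}$. So (C.3) gives $\|k\|^2\sim1/((2q+1)\tau)$, and
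$$\|K_\phi\|^2\sim\frac{\tau^{2q+1}}{(2q+1)\,q!^2}.$$
The constant $B_\phi$ is bounded by a power of $p$, and $a=O(1/p)$. Theorem 2 now gives the upper bound.

*Lower bound.* Kalyabin (2004) proved that, for $0\le j<p$, the best constant in the half-line inequality $|f^{(j)}(0)|\le\mathcal K_j\,(\|f\|^2+\|f^{(p)}\|^2)^{1/2}$ is
$$\mathcal K_j=\left(\sin\frac{\pi(2j+1)}{2p}\right)^{-1/2}\prod_{l=1}^j\cot\frac{\pi l}{2p}.$$
Thus $\mathcal K_q^2\sim\tau^{2q+1}/((2q+1)\,q!^2)$ and $\mathcal K_{q+1}=O(p\,\mathcal K_q)$.

Take an extremal $f$ with $\|f\|^2+\|f^{(p)}\|^2=1$ and $f^{(q)}(0)=\mathcal K_q$. Applying the inequality to the translates of $f$ gives $\|f^{(q+1)}\|_\infty\le\mathcal K_{q+1}$. With $w=p^{-2}$, the moving average $f_w$ satisfies
$$\|f_w\|\le1,\qquad\|f_w^{(p)}\|_\infty\le p,\qquad f_w^{(q)}(0)\ge\mathcal K_q-w\,\mathcal K_{q+1}\sim\mathcal K_q .$$
Since $\Lambda p^a\to1$, (2.2) gives $T_*\ge(1-o(1))\,\mathcal K_q^2$. The limit of $T_1/T_{\rm av}$ follows from (A.1). ∎
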